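\documentclass[onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand*{\prob}[1]{\mathbb{P}\left\{ #1 \right\}}

\title{From One Vector to Infinite Sets: Extending Concentration Inequalities in Any Normed Space by Hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $A$ be a random linear map from $\R^d$ into a normed space. Assume only that, for each fixed unit vector $x$, the norm of $Ax$ differs from $1$ by more than $t$ with probability at most $2e^{-kt^2}$ when $0<t\le 1$. This is the usual guarantee for Johnson-Lindenstrauss (JL) transforms, and by itself it is not enough to embed infinite sets. We show that it becomes enough after a linear-time hashing step $R$, which is a random signed permutation unless $d$ is exponentially large in $k$. For $k$ above a universal constant, and outside one event of probability at most $e^{-k/4}$, the map $AR$ has sub-Gaussian tails at every distortion $t>0$. It also embeds, with distortion $\eps$ and high probability, any set whose normalized secants have Gaussian width $w$, provided that $k\gtrsim\eps^{-\kappa}w^2$. Here $\kappa=2$ if the target is a Hilbert space or $L_r$ with $r$ an even integer, $\kappa=2+2/(r+1)$ for all other $L_r$ with $1\le r<\infty$, and $\kappa=3$ for an arbitrary normed space. The constants depend at most on $r$, and there is no restriction on $d$. Each exponent is optimal for $AR$ under the stated assumption. We also prove a version for random polynomial maps of any fixed degree with values in any normed space: after a random signed permutation, one pointwise moment bound of order $p\ge\ln(ed)$ holds uniformly on every subset of the unit ball of width at most $\sqrt p$, up to a factor depending only on the degree.
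\end{abstract}

\section{Introduction}

By the Johnson-Lindenstrauss lemma \cite{JL}, any $n$ points of $\R^d$ can be mapped linearly into $\mathcal O(\eps^{-2}\log n)$ dimensions with all distances preserved up to a factor $1\pm\eps$. We allow the target to be any normed space $(X,\|\cdot\|)$, and call a linear map $\Phi:\R^d\to X$ an \textbf{$\eps$-embedding} of $T\subset\R^d$ if
\[
(1-\eps)\|x-y\|_2\le\|\Phi x-\Phi y\|\le(1+\eps)\|x-y\|_2\qquad\forall\,x,y\in T.
\]

For infinite $T$ the role of $\log n$ is played by $w^2({\rm unit}(T-T))$. Here $w(S)=\E\sup_{x\in S}\langle g,x\rangle$ is the \emph{Gaussian width}, $g$ is a standard Gaussian vector, and ${\rm unit}(T-T)$ consists of the vectors $(x-y)/\|x-y\|_2$ with $x\ne y$ in $T$. Gordon \cite{Gordon} proved that a Gaussian matrix with $\mathcal O(\eps^{-2}w^2)$ rows is an $\eps$-embedding into Euclidean space. Schechtman \cite{Schechtman} proved the analogue for every normed space, with the Dvoretzky dimension in place of the number of rows. The ambient dimension appears in neither result.

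For structured matrices, the passage from finite to infinite sets has required additional information about the matrix. The results of \cite{ORS,Mendelson} follow \cite{KW} in attaching random column signs to a matrix with restricted isometry properties, and they lose logarithmic factors in $d$. A two-stage construction for sets of small width is given in \cite{IST}. Sun and Xu \cite{SunXu} recently showed that three randomized Hadamard transforms achieve $\mathcal O(\eps^{-2}w^2\log^4(e+w/\eps))$ rows at constant failure probability. Chiclana \cite{Chiclana} placed a random signed permutation between two orthogonal factors and obtained the optimal number of rows for certain cones in a restricted range of parameters. All of these results concern Euclidean targets.

What is typically known about a JL transform is a statement about one vector. We say that a random linear map $A:\R^d\to X$ is \textbf{$k$-concentrated} if, for every $x$ with $\|x\|_2=1$,
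\begin{equation}\label{eq:conc}
\prob{\big|\|Ax\|-1\big|>t}\le 2e^{-kt^2}\qquad\text{for }0<t\le1.
\end{equation}
A bound $c_1e^{-c_2kt^2}$ on any fixed interval $0<t<t_0$ gives \eqref{eq:conc} with $k$ changed by a constant factor. The fast $k\times d$ matrices of Ailon and Liberty \cite{AL} are the motivating example. Boahen, Boedihardjo, Chiclana and Iwen \cite{BBCI} asked whether the inequality of \cite{AL} extends to all $t>0$, since chaining would then embed infinite sets with no dependence on $d$. For a simplified matrix they obtained the tail $C\exp(-ck^{2/3}t^{4/3})$. This led to an embedding dimension with a factor $\eps^{-4}$ and with an entropy sum, which can be much larger than $w$, in place of the width. They also showed that further Hadamard rounds do not improve their flattening estimate at large distortions.

We show that the extension is available for \emph{every} map satisfying \eqref{eq:conc}, in every normed space, once the input is hashed. The hashing matrix $R=R_{d,k}$ is a random $d\times d$ matrix with exactly one nonzero entry, equal to $\pm1$, in each column. It is independent of $A$, and its law depends only on $d$ and $k$. If $d\le e^{k/20}$, it is a uniformly random signed permutation. Section~\ref{sec:prelim} gives the definition for all $d$.

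\begin{theorem}\label{thm:tails}
Let $X$ be a normed space, let $k\ge140$, and let $A:\R^d\to X$ be $k$-concentrated. There is an event $\mathcal G$, determined by $A$ alone, with $\mathbb P(\mathcal G)\ge1-e^{-k/4}$, such that for every unit vector $x$ and every $t>0$,
\[
\prob{\big|\|ARx\|-1\big|>t\ \middle|\ \mathcal G}\le Ce^{-ckt^2}.
\]
The constants $C,c>0$ are universal.
\end{theorem}

An exceptional event cannot be avoided, because \eqref{eq:conc} allows $A$ to be arbitrary with probability $e^{-k}$. What matters is that the same event serves for all $x$ and $t$. This makes chaining possible and leads to our main result.

\begin{theorem}\label{thm:sets}
Let $A:\R^d\to X$ be $k$-concentrated, and put
\[
\kappa=\begin{cases}
2&\text{if $X=L_r$ and $r$ is an even integer (in particular, if $X$ is Euclidean)},\\[2pt]
2+\dfrac{2}{r+1}&\text{if $X=L_r$ for any other $r\in[1,\infty)$},\\[6pt]
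3&\text{if $X$ is an arbitrary normed space}.
\end{cases}
\]
Let $T\subset\R^d$ have at least two points, and let $\eps,\delta\in(0,1)$. Then $AR$ is an $\eps$-embedding of $T$ with probability at least $1-\delta$, provided that
\[
k\ge C\left(\frac{w^2({\rm unit}(T-T))}{\eps^{\kappa}}+\frac{\ln(2/\delta)}{\eps^2}\right).
\]
The constant $C$ depends only on $r$ in the first two cases and is universal in the third.
\end{theorem}

Here $L_r$ is taken over any measure space, so $\ell_r^n$ is included. For a Euclidean target the bound is that of Gordon's theorem, up to a constant factor. For example, fix $\beta>0$ and let $k\le d^{1/2-\beta}$. The $k\times d$ matrices of \cite{AL} are applied in time $\mathcal O(d\log k)$ and are $c_\beta k$-concentrated, with a version for $\ell_2^k$ and a version for $\ell_1^k$. After $\mathcal O(d)$ further operations they embed arbitrary sets, with $\mathcal O(\eps^{-2}w^2)$ and $\mathcal O(\eps^{-3}w^2)$ rows respectively at constant failure probability. The first of these is the conclusion sought in \cite{BBCI}, in the range where the Ailon-Liberty construction applies.

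The exponent $2$ cannot be lowered, as a Gaussian matrix acting on a subspace shows. In view of Schechtman's theorem one might expect the other exponents to be artifacts of the proof. They are in fact optimal.

\begin{theorem}\label{thm:sharp}
Let $r\in[1,\infty)$ not be an even integer, and let $\kappa=2+2/(r+1)$. There are $c_r,C_r>0$ with the following property. If $0<\eps<c_r$, $d\ge3$ and $\eps^{-\kappa}\ln d\le k\le d$, then there are a $k$-concentrated map $A:\R^d\to L_r$ and a symmetric set $S$ of unit vectors with
\[
k\ge\frac{w^2(S)}{C_r\,\eps^{\kappa}},\qquad\text{and yet}\qquad \sup_{x\in S}\big|\|ARx\|-1\big|>\eps\quad\text{almost surely}.
\]
\end{theorem}

We prove Theorem~\ref{thm:sets} for every symmetric set $S$ of unit vectors in place of ${\rm unit}(T-T)$, and it is this statement that Theorem~\ref{thm:sharp} matches. A remark at the end of Section~\ref{sec:sharp} gives the same lower bound for secant sets. The case $r=1$ shows that the exponent $3$ is optimal for general norms. The maps in Theorem~\ref{thm:sharp} even satisfy \eqref{eq:conc} for all $t>0$. Thus, after hashing, concentration for one vector implies Gordon's theorem, but it does not imply Schechtman's.

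Even integers are special because $\|Ax\|^r-\|x\|_2^r$ is then a polynomial. For polynomials one does not need a whole range of distortions as in \eqref{eq:conc}: a single moment is enough.

\begin{theorem}\label{thm:poly}
Let $X$ be a normed space and let $f:\R^d\to X$ be a random polynomial map of degree at most $m$. Suppose that $p\ge\ln(ed)$ and that $(\E\|f(x)\|^p)^{1/p}\le\eps$ whenever $\|x\|_2\le1$. Let $\Sigma$ be an independent uniformly random signed permutation. Then, for every nonempty subset $S$ of the Euclidean unit ball,
\[
\Big(\E\sup_{x\in S}\|f(\Sigma x)\|^p\Big)^{1/p}\le C_m\,\eps\left(1+\frac{w(S)}{\sqrt p}\right)^{m},
\]
where $C_m$ depends only on $m$.
\end{theorem}

Taking $f(x)=\|Ax\|_2^2-\|x\|_2^2$, the JL moment property of \cite{KN} at one order $p\ge\ln(ed)$ gives distortion $\mathcal O(\eps)$ on every set of unit vectors of width at most $\sqrt p$. For ellipsoids a transfer of this kind, with no permutation, is due to Cohen, Nelson and Woodruff \cite{CNW}. Theorem~\ref{thm:poly} applies equally to embeddings into $\ell_4,\ell_6,\dots$, and to a sketch $M$ of a polynomial kernel through $f(x)=\|Mx^{\otimes h}\|_2^2-\|x\|_2^{2h}$.

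All three upper bounds rest on Lemma~\ref{lem:core}. Its proof uses the stopping time method of Kahane and Hoffmann-J\o rgensen (see \cite{HJ,LT}), which ordinarily turns a tail $e^{-p}$ at level $1$ into a tail $e^{-pt}$ at level $Ct$. Our hypothesis holds for all unit vectors, so we can apply it to $t^2$ pieces of $x$ of length about $1/t$, and this produces $e^{-pt^2}$. Once concentration is available at all scales, the Euclidean chaining step is known; see \cite{ORS,Dirksen}. For other targets we need an additional estimate for norms on the plane, Lemma~\ref{lem:plane}, which is the source of the exponent $\kappa$. A similar distinction between even and other $r$ occurs for subspace sketches \cite{LWW}.

\section{Preliminaries}\label{sec:prelim}

This section fixes notation, defines $R$, and lists the standard tools that we use.

\subsection{Definitions}

We write $[d]=\{1,\dots,d\}$, $B_2^d$ for the Euclidean unit ball, and $e_1,\dots,e_d$ for the standard basis. For $I\subset[d]$, the vector $x_I$ agrees with $x$ on $I$ and vanishes elsewhere. For a real random variable $Z$ we put $\|Z\|_{(q)}=(\E|Z|^q)^{1/q}$. Random maps are assumed to have Borel coefficients in a separable subspace of $X$. The letters $C,c$ denote positive constants that may change from line to line.

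A \emph{random signed permutation} of $\R^d$ is the map $\Sigma e_i=\xi_ie_{\pi(i)}$, where $\pi$ is a uniform permutation of $[d]$ and $\xi_1,\dots,\xi_d$ are independent uniform signs, independent of $\pi$.

To define the hashing matrix, let
\[
n=\min\{d,\lfloor e^{k/20}\rfloor\},\qquad d'=n\lceil d/n\rceil,
\]
and regard $\R^n\subset\R^d\subset\R^{d'}$ by appending zeros. Let $Q=[\,I_n\ \cdots\ I_n\,]$ be the $n\times d'$ matrix that adds coordinates with the same residue modulo $n$. Then $R$ is the restriction of $Q\Sigma$ to $\R^d$, where $\Sigma$ is a random signed permutation of $\R^{d'}$. If $n=d$, then $R=\Sigma$. Otherwise $R$ is a balanced form of CountSketch \cite{CCF}.

We need two properties of $Q\Sigma$. First, if $\Sigma'$ is an independent random signed permutation of $\R^n$, then
\begin{equation}\label{eq:invariance}
\Sigma'Q\Sigma\ \text{ has the same law as }\ Q\Sigma,
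\end{equation}
because $\Sigma'Q=Q(\Sigma'\oplus\dots\oplus\Sigma')$. Second, for $z\in B_2^{d'}$,
\begin{equation}\label{eq:variance}
\E\big(\|Q\Sigma z\|_2^2-\|z\|_2^2\big)^2=2\sum_{i\ne j}z_i^2z_j^2\,\prob{\pi(i)\equiv\pi(j)\bmod n}\le4e^{-k/20}.
\end{equation}
Indeed, the probability is zero if $n=d$, and is at most $1/n\le2e^{-k/20}$ otherwise.

\subsection{Supporting Results}

The first result consists of L\'evy's inequality and Kahane's contraction principle.

\begin{proposition}[{\cite[Proposition 2.3 and Theorem 4.4]{LT}}]\label{prop:levy}
Let $N$ be a seminorm, let $v_1,\dots,v_h$ be vectors, and let $a_1,\dots,a_h\in[-1,1]$. For $t>0$, each of
\[
\mathbb P\Big\{\max_{j\le h}N\Big(\sum_{i\le j}\xi_iv_i\Big)>t\Big\}\quad\text{and}\quad
\mathbb P\Big\{N\Big(\sum_{i\le h}\xi_ia_iv_i\Big)>t\Big\}
\]
is at most $2\,\mathbb P\{N(\sum_{i\le h}\xi_iv_i)>t\}$.
\end{proposition}

\begin{proposition}[Majorizing measure theorem {\cite[Chapter 2]{Talagrand}}]\label{prop:mm}
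For every bounded nonempty $S\subset\R^d$ there are subsets $S_l\subset S$ with $|S_l|\le2^{2^l}$ and maps $\phi_l:S\to S_l$, $l\ge0$, such that for all $x\in S$ we have $\phi_l(x)\to x$ and
\[
\sum_{l\ge1}2^{l/2}\|\phi_l(x)-\phi_{l-1}(x)\|_2\le Cw(S).
\]
\end{proposition}

We take union bounds in the following form.

\begin{lemma}\label{lem:max}
Let $(W_j)$ be a countable family of nonnegative random variables, and let $q_j\ge p\ge1$ and $a,\lambda>0$. If $\|W_j\|_{(q_j)}\le a$ for all $j$ and $\sum_j\lambda^{-q_j}\le1$, then $\|\sup_jW_j\|_{(p)}\le2\lambda a$.
\end{lemma}

\begin{proof}
Take expectations in $\sup_j(W_j/\lambda a)^p\le1+\sum_j(W_j/\lambda a)^{q_j}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:tails}}\label{sec:tails}

Throughout this section $N$ is a deterministic seminorm on $\R^d$. We will reveal $\Sigma$ one coordinate at a time. The first lemma shows that the positions already occupied have little effect on the tails of what remains.

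\begin{lemma}\label{lem:restrict}
Let $I,J\subset[d]$ satisfy $|J|\ge|I|-1+d/2$, and let $z$ be supported on $I$. Let $\sigma:I\to J$ be a uniform injection, independent of the signs, and put $Y=\sum_{i\in I}\xi_iz_ie_{\sigma(i)}$. Then, for $t>0$,
\[
\prob{N(Y)>2t}\le4\,\prob{N(\Sigma z)>t}.
\]
\end{lemma}

\begin{proof}
Go through $i\in I$ in increasing order and reveal only whether $\pi(i)\in J$. Given the earlier answers, this happens with probability
\[
\beta_i\ge\frac{|J|-|I|+1}{d}\ge\frac12.
\]
When it happens, put $i$ into a set $U$ with probability $1/(2\beta_i)$, using fresh randomness. Each $i$ then enters $U$ with conditional probability $1/2$, so $U$ is a uniform subset of $I$. Given all the answers and the extra randomness, $\pi|_U$ is a uniform injection into $J$.

It follows that $\Sigma z_U$ has the same law as $Y_V=\sum_{i\in V}\xi_iz_ie_{\sigma(i)}$, where $V$ is a uniform subset of $I$ independent of $(\sigma,\xi)$. The vector $Y_{I\setminus V}$ has this law too, and $Y=Y_V+Y_{I\setminus V}$. Hence
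\[
\prob{N(Y)>2t}\le2\,\prob{N(\Sigma z_U)>t}.
\]
The signs are independent of $(\pi,U)$, so the contraction principle, applied given $(\pi,U)$, finishes the proof.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:core}
Let $p\ge7$. Suppose that $N(e_j)\le1$ for all $j$, and that $\prob{N(\Sigma z)>1}\le e^{-p}$ for all $z\in B_2^d$. Then, for all $x\in B_2^d$ and $t\ge1$,
\[
\prob{N(\Sigma x)>65t}\le2e^{-pt^2}.
\]
\end{lemma}

\begin{proof}
The coordinates with $|x_i|>1/t$ have total absolute value at most $t$, so they contribute at most $t$ to $N(\Sigma x)$. Divide the other coordinates into two groups of size at most $\lceil d/2\rceil$. By permutation invariance it suffices to prove
\begin{equation}\label{eq:half}
\prob{N(\Sigma x)>32t}\le e^{-pt^2}
\end{equation}
when $x\in B_2^d$ has $\|x\|_\infty\le1/t$ and is supported on $[h]$, where $h=\lceil d/2\rceil$.

We cut $[h]$ into consecutive random blocks. Suppose that the blocks constructed so far cover $[a]$, where $0\le a<h$. Let $b$ be the first index for which $\|x_{(a,b]}\|_2\ge1/t$, or $b=h$ if there is none. In both cases $\|x_{(a,b]}\|_2\le\sqrt2/t$. If
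\[
N(\Sigma x_{(a,i]})>3/t
\]
for some $i\in(a,b]$, end the next block at the first such $i$ and call it \emph{bad}. Otherwise end it at $b$ and call it \emph{good}. The endpoints are stopping times for the sequence $(\pi(i),\xi_i)$.

A single coordinate changes $N$ by at most $1/t$, so every block $I$ satisfies $N(\Sigma x_I)\le4/t$. Every good block, except possibly the last block, carries at least $t^{-2}$ of $\|x\|_2^2$. With $l=\lceil t^2\rceil$, there are therefore at most $l+1\le2l$ good blocks.

Condition on $(\pi(i),\xi_i)_{i\le a}$. The restriction of $\pi$ to $I=(a,b]$ is a uniform injection into $J=[d]\setminus\pi([a])$. Since $b\le d/2+1$, these sets satisfy the hypothesis of Lemma~\ref{lem:restrict}. By L\'evy's inequality and that lemma, the next block is bad with conditional probability at most
\[
8\sup_{\|z\|_2\le\sqrt2/t}\prob{N(\Sigma z)>\frac{3}{2t}}\le8e^{-p}.
\]
If there are more than $4l$ blocks, at least $2l$ of the first $4l$ are bad. By successive conditioning, this has probability at most
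\[
2^{4l}(8e^{-p})^{2l}=(2^{10}e^{-2p})^l\le e^{-pt^2},
\]
where we used $e^7>2^{10}$. If there are at most $4l$ blocks, then $N(\Sigma x)\le16l/t\le32t$. This proves \eqref{eq:half}.
\end{proof}

The hypothesis of Lemma~\ref{lem:core} involves all $z\in B_2^d$, but only polynomially many vectors have to be tested.

\begin{lemma}\label{lem:profiles}
There is a set $\mathcal Z_d\subset2B_2^d$ with $|\mathcal Z_d|\le16d^4$ and the following property. For every $x\in B_2^d$ there is $z\in\mathcal Z_d$ such that, for every seminorm $N$ and every $t>0$,
\[
\prob{N(\Sigma x)>t}\le2\,\prob{N(\Sigma z)>t}.
\]
\end{lemma}

\begin{proof}
Let $L=\lfloor\log_2d\rfloor+1$. Given nonnegative integers $n_0,\dots,n_{L-1}$ with sum at most $3L$, define $z_i=(n_l2^{-l}/L)^{1/2}$ for $2^l\le i<2^{l+1}$, $i\le d$. These vectors form $\mathcal Z_d$. They satisfy $\|z\|_2^2\le3$, and there are at most $\binom{4L}{L}\le16d^4$ of them.

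We may assume $x_1\ge\dots\ge x_d\ge0$. Then $\sum_l2^lx_{2^l}^2\le2$, so the choice $n_l=\lceil L2^lx_{2^l}^2\rceil$ is allowed. It gives $x_i\le z_i$ for all $i$, and we apply the contraction principle given $\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tails}]
Let $\Sigma'$ be an independent random signed permutation of $\R^n$. Define $\mathcal G$ to be the event that
\[
\max_{j\le n}\|Ae_j\|\le2\qquad\text{and}\qquad\sum_{z\in\mathcal Z_n}\prob{\|A\Sigma'z\|>4\mid A}\le e^{-k/2}.
\]
By \eqref{eq:conc} with $t=1$ and Markov's inequality,
\[
\mathbb P(\mathcal G^c)\le2ne^{-k}+32n^4e^{-k/2}\le34e^{-3k/10}\le e^{-k/4}.
\]

Fix a realization of $A$ in $\mathcal G$, and let $z\in B_2^{d'}$. By \eqref{eq:invariance}, Lemma~\ref{lem:profiles} and \eqref{eq:variance},
\[
\prob{\|AQ\Sigma z\|>8}\le\prob{\|Q\Sigma z\|_2>2}+2e^{-k/2}\le\tfrac49e^{-k/20}+2e^{-k/2}\le e^{-k/20}.
\]
Each column of $AQ$ is one of the first $n$ columns of $A$. Hence Lemma~\ref{lem:core} applies on $\R^{d'}$ to $N(z)=\|AQz\|/8$ with $p=k/20$, and gives
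\[
\prob{\|ARx\|>520s\mid\mathcal G}\le2e^{-ks^2/20}\qquad(s\ge1).
\]
This proves the theorem for $t\ge520$.

Next let $k^{-1/2}\le t\le1$. Applying \eqref{eq:conc} given $R$, and then \eqref{eq:variance}, we obtain
\[
\prob{\big|\|ARx\|-1\big|>t}\le\prob{\big|\|Rx\|_2-1\big|>t/3}+2e^{-kt^2/9}\le36ke^{-k/20}+2e^{-kt^2/9}.
\]
The right side is at most $Ce^{-ckt^2}$, and conditioning on $\mathcal G$ at most doubles the probability. The range $1\le t\le520$ follows from the case $t=1$ after decreasing $c$. For $t<k^{-1/2}$ the claim is trivial when $C$ is large.
\end{proof}

The following example shows that \eqref{eq:conc} alone does not control infinite sets. It also explains the factor $Q$ in the definition of $R$ and the condition on $p$ in Theorem~\ref{thm:poly}.

\begin{example}
Let $J$ be uniform on $[d]$, let $2\le p\le\frac12\ln d$, and set
\[
S=\{\pm(\cos\alpha\,e_1+\sin\alpha\,e_j):2\le j\le d\},\qquad\sin\alpha=\sqrt{p/\ln d}.
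\]
Then $w(S)\le C\sqrt p$, while $\sup_{x\in S}|(\Sigma x)_J|\ge\sin\alpha$ for every signed permutation $\Sigma$.

For $k\ge1$, put $Ax=(x,Lx_J)\in\ell_2^{d+1}$ with $L^2=de^{-k}/k$. Markov's inequality gives $\prob{\|Ax\|_2-1>t}\le e^{-k}/(2kt)$ for unit $x$, which implies \eqref{eq:conc}. However, the distortion of $A$, and of $A\Sigma$, on $S$ tends to infinity as $d\to\infty$ with $k$ and $p$ fixed.

Similarly, $f(x)=d^{1/p}x_J$ satisfies $\E|f(x)|^p\le1$ on $B_2^d$. Yet $\sup_{x\in S}|f(\Sigma x)|\ge e^u/\sqrt u$ with $u=(\ln d)/p$. So Theorem~\ref{thm:poly} requires $p\gtrsim\ln d$.
\end{example}

\section{Proof of Theorem~\ref{thm:sets}}\label{sec:sets}

In this section and the next, constants may depend on $r$. Let $\vartheta=2-\kappa/2$. In the three cases of Theorem~\ref{thm:sets}, $\vartheta$ equals $1$, $r/(r+1)$ and $1/2$, respectively.

Chaining needs a bound on increments. We obtain it from a deterministic fact: a norm that is nearly constant on a Euclidean circle has a small derivative along that circle.

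\begin{lemma}\label{lem:plane}
Let $\Phi:\R^2\to X$ be linear, and suppose that $|\|\Phi x\|-1|\le\eta$ for all unit vectors $x$. Then, for all unit vectors $x,y$,
\[
\big|\|\Phi x\|-\|\Phi y\|\big|\le C(\eta^{\vartheta}+\eta)\|x-y\|_2.
\]
\end{lemma}

\begin{proof}
For $\eta\ge1/2$ this follows from the triangle inequality, so let $0<\eta<1/2$. Every two-dimensional normed space embeds isometrically into $L_1$ \cite{Lindenstrauss}. The case of a general norm therefore reduces to $r=1$, and we may assume $X=L_r$.

Put $G(\theta)=\|\Phi(\cos\theta,\sin\theta)\|^r$, a function on $\mathbb T=\R/\pi\mathbb Z$. We have $|G-1|\le C\eta$ and $G\ge2^{-r}$, so it suffices to show that $G$ is $C\eta^\vartheta$-Lipschitz. If $r$ is an even integer, then $G-1$ is a trigonometric polynomial of degree at most $r$, and Bernstein's inequality $\|G'\|_\infty\le r\|G-1\|_\infty$ proves the claim.

Suppose now that $r$ is not an even integer. Writing the pair of functions $(\Phi e_1,\Phi e_2)$ in polar coordinates, we find a finite positive measure $\mu$ on $\mathbb T$ such that
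\[
G=K*\mu,\qquad K(\theta)=|\sin\theta|^r.
\]
We use normalized Lebesgue measure on $\mathbb T$, and write $|\theta|$ for the distance from $\theta$ to $0$. Let $M=\lceil\eta^{-1/(r+1)}\rceil$.

\emph{Step 1: $\mu(I)\le C/M$ for every arc $I$ of length at most $1/M$.}
As in the Erd\H os-Tur\'an inequality, we test $\mu$ against the Fej\'er kernel. Write $K(\theta)=\sum_jc_je^{2ij\theta}$, so that $c_0>0$ and $c_{-j}=c_j$. The identity $K'(\theta)\sin\theta=rK(\theta)\cos\theta$ gives
\[
(j+1+r/2)\,c_{j+1}=(j-r/2)\,c_j.
\]
Since $r/2$ is not an integer, no $c_j$ vanishes, and the recurrence yields
\[
|c_j^{-1}|\le C(1+|j|)^{r+1},\qquad|c_{j+1}^{-1}-c_j^{-1}|\le C(1+|j|)^r.
\]
Define
\[
F(\theta)=\sum_{|j|<M}\Big(1-\frac{|j|}M\Big)e^{2ij\theta},\qquad
\chi(\theta)=\sum_{|j|<M}\Big(1-\frac{|j|}M\Big)c_j^{-1}e^{2ij\theta}.
\]
By Parseval's identity, $\|\chi\|_{L_2}\le CM^{r+3/2}$ and $\|(1-e^{2i\theta})\chi\|_{L_2}\le CM^{r+1/2}$. The Cauchy-Schwarz inequality, applied separately on $|\theta|\le1/M$ and on $|\theta|>1/M$, gives $\|\chi\|_{L_1}\le CM^{r+1}$. Since $\chi*K=F$,
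\[
F*\mu=\chi*(G-1)+c_0^{-1}\le CM^{r+1}\eta+C\le C.
\]
Step 1 follows because $F\ge0$ everywhere and $F\ge cM$ on $|\theta|\le1/M$.

\emph{Step 2: the derivative.}
The function $K$ is Lipschitz. Set $K'(0)=0$ and $G'=K'*\mu$, so that $G$ is an antiderivative of $G'$. Let $m=\lceil r\rceil+1$, and let $\Delta_h$ denote the forward difference with step $h\in(0,1/M]$. We claim that
\[
|\Delta_h^mK'(\theta)|\le Ch^{r-1}(1+|\theta|/h)^{-2}.
\]
For $|\theta|\le2mh$ this follows from $|K'(\theta)|\le r|\theta|^{r-1}$. For larger $|\theta|$ it follows from $|K^{(m+1)}(\theta)|\le C|\theta|^{r-1-m}$ and $r-1-m\le-2$. Summing over arcs of length $h$ and using Step 1, we get
\[
\Big|\sum_{j=0}^m(-1)^{m-j}\binom mjG'(\theta+jh)\Big|=|\Delta_h^mG'(\theta)|\le\frac{Ch^{r-1}}M\le CM^{-r}.
\]
Average the sum over $h\in(0,1/M]$. For $j\ge1$ the average of $G'(\theta+jh)$ is $(M/j)(G(\theta+j/M)-G(\theta))$, which has absolute value at most $CM\eta$. The term $j=0$ therefore satisfies
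\[
|G'(\theta)|\le C(M^{-r}+M\eta)\le C\eta^{r/(r+1)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sets}]
The case $d=1$ is immediate from \eqref{eq:conc}, so let $d\ge2$. We may assume $k\ge140$. Let $S$ be any nonempty symmetric set of unit vectors, and note that $w^2(S)\ge2/\pi$. We work conditionally on $\mathcal G$ and put $Z_x=\|ARx\|-1$. By Theorem~\ref{thm:tails},
\begin{equation}\label{eq:moments}
\|Z_x\|_{(q)}\le C\sqrt{q/k}\qquad(q\ge1,\ \|x\|_2=1).
\end{equation}
We will show that if $0<\eps<1/2$ and $k\ge2\eps^{-\kappa}w^2(S)$, then
\begin{equation}\label{eq:goal}
\Big\|\sup_{x\in S}|Z_x|\Big\|_{(p)}\le C_1\eps,\qquad\text{where }p=k\eps^2\ge\eps^{2-\kappa}\ge1,
\end{equation}
for some $C_1\ge1$. The theorem follows by using \eqref{eq:goal} with $\eps/(eC_1)$ in place of $\eps$, applying Markov's inequality, and adding $\mathbb P(\mathcal G^c)\le e^{-k/4}$.

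For a two-dimensional subspace $V$, let $\eta_V$ be the supremum of $|Z_x|$ over its unit circle. We claim that
\begin{equation}\label{eq:circle}
\|\eta_V\|_{(q)}\le C\sqrt{q/k}\qquad(q\ge p).
\end{equation}
If $\kappa=2$, Lemma~\ref{lem:plane} shows that $\eta_V$ is at most twice the maximum of $|Z_x|$ over a net of bounded size, so \eqref{eq:moments} gives the claim. If $\kappa>2$, take an $\eps$-net $\mathcal N$ of the circle with at most $C/\eps$ points. Then
\[
\eta_V\le\max_{x\in\mathcal N}|Z_x|+\eps(1+\eta_V).
\]
The claim again follows from \eqref{eq:moments}, because $\eps\le\sqrt{q/k}$ and $|\mathcal N|^{1/q}$ is bounded for $q\ge\eps^{2-\kappa}$.

Given unit vectors $x,y$, apply Lemma~\ref{lem:plane} on a plane containing them. By \eqref{eq:circle}, for $q\ge p$,
\begin{equation}\label{eq:increments}
\|Z_x-Z_y\|_{(q)}\le C\Big(\big(\tfrac qk\big)^{\vartheta/2}+\big(\tfrac qk\big)^{1/2}\Big)\|x-y\|_2\le C\eps^{\vartheta}\sqrt{q/p}\,\|x-y\|_2.
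\end{equation}

We now chain from level $p$, as in \cite{Dirksen}. Take $S_l$ from Proposition~\ref{prop:mm}, and let $l_*$ be the least integer with $2^{l_*}\ge p$. Since $|S_{l_*}|\le4^p$, \eqref{eq:moments} gives $\|\max_{x\in S_{l_*}}|Z_x|\|_{(p)}\le C\eps$. Let
\[
W=\sup_{l>l_*}\ \max_{x\in S_l,\ y\in S_{l-1}}\frac{|Z_x-Z_y|}{2^{l/2}\|x-y\|_2},
\]
where $0/0=0$. There are at most $4^{2^l}$ pairs at level $l$. By \eqref{eq:increments} with $q=2^l$ and Lemma~\ref{lem:max} with $\lambda=8$, we have $\|W\|_{(p)}\le C\eps^\vartheta/\sqrt p$. Telescoping along $\phi_l(x)$ gives
\[
\Big\|\sup_{x\in S}|Z_x|\Big\|_{(p)}\le C\eps+\frac{C\eps^{\vartheta}w(S)}{\sqrt p}\le C\eps+C\eps^{\vartheta-1+\kappa/2}\le C_1\eps.
\]
This is \eqref{eq:goal}.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{sec:sharp}

We start from the Gaussian embedding of $\R^d$ into $L_r$ and modify the Gaussian measure on a slab of width about $b$ orthogonal to a vector $v$. This changes the norm by about $b^{r+1}$ near $v$. We then choose $v$ at random inside a spherical cap of radius about $b$. The location of the change is too uncertain for a fixed vector to detect it, while the possible locations form a set of small width.

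\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $L,K_1,K_2\ge1$ be constants depending on $r$, to be chosen in this order. The constants $C$ below do not depend on them. Put
\[
b=(K_1\eps)^{1/(r+1)},\qquad\alpha=Lb.
\]
We choose $c_r$ last, so small that $\alpha\le1/2$, $K_2\eps^2\le1/2$, $\eps^\kappa\le1/20$, and $d\ge\eps^{-2}$ is as large as we need. In particular $d\le e^{k/20}$, so $R$ is a signed permutation.

\emph{Step 1: the perturbation.}
Fix an integer $m\ge r+3$. The function $|u|^r$ is not a polynomial on $(-1,1)$. Hence there is $\zeta\in C_c^\infty(-1,1)$ such that $\omega=\zeta^{(m)}$ satisfies
\[
a_0:=\int|u|^r\omega(u)\,du>0,\qquad\|\omega\|_\infty\le\frac1{4\sqrt{2\pi e}}.
\]
The function $H(z)=\int|u+z|^r\omega(u)\,du$ is smooth, and integration by parts gives $|H(z)|+|H'(z)|\le C(1+|z|)^{-3}$. Let $g$ be a standard normal variable and put $\Psi(\tau)=\E H(\tau g)$ for $\tau\ge0$. As the density of $g$ is bounded,
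\begin{equation}\label{eq:Psi}
\Psi(0)=a_0,\qquad|\Psi(\tau)|\le\frac C{1+\tau},\qquad|\Psi'(\tau)|\le\frac C{(1+\tau)^2}.
\end{equation}
For $0\le\theta\le\pi$ define
\[
\psi(\theta)=\int\E|u\cos\theta+g\sin\theta|^r\,\omega(u/b)\,du.
\]
This function is continuous, $\psi(\pi-\theta)=\psi(\theta)$, and
\begin{equation}\label{eq:psi}
\psi(\theta)=b^{r+1}(\cos\theta)^r\,\Psi(b^{-1}\tan\theta)\qquad(0\le\theta<\pi/2).
\end{equation}
Differentiate \eqref{eq:psi}, and use \eqref{eq:Psi} together with $(1+b^{-1}\tan\theta)^{-2}\le\cos^2\theta$. It follows that $\psi$ is $Cb^r$-Lipschitz on $[0,\pi]$.

\emph{Step 2: the random direction.}
For $1\le s\le d-1$ put $p_s=s\ln(e(d-1)/s)$. We have $p_1\le2\ln d\le2k\eps^2$, $p_{s+1}\le2p_s$, and $p_{d-1}=d-1\ge K_2k\eps^2$. So we can choose $s$ for which $p=p_s$ satisfies
\[
K_2k\eps^2\le p\le2K_2k\eps^2.
\]
Let $y$ be uniform among the vectors orthogonal to $e_1$ that have exactly $s$ nonzero entries, each equal to $\pm s^{-1/2}$. We check that $y$ has sub-Gaussian marginals. Write $\rho=s/(d-1)$ and $\ell=\ln(e/\rho)$. Since $\rho\le e\,j!/\ell^j$ for all $j\ge1$, a comparison of power series gives $1+\rho(\cosh u-1)\le\exp(eu^2/\ell)$. A set $U$ lies in the support of $y$ with probability at most $\rho^{|U|}$. Therefore, for unit $z$ and real $\lambda$,
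\begin{equation}\label{eq:subg}
\E e^{\lambda\langle y,z\rangle}\le\prod_i\Big(1+\rho\big(\cosh(\lambda z_i/\sqrt s)-1\big)\Big)\le\exp(e\lambda^2/p).
\end{equation}

Set $v=\cos\alpha\,e_1+\sin\alpha\,y$. Let $S$ be the orbit of $v$ under all signed permutations; it does not depend on the realization of $y$. There are at most $(2ed/s)^s\le e^{3p}$ signed supports of size $s$ in $[d]$. Hence
\begin{equation}\label{eq:width}
w^2(S)\le C(\ln d+\alpha^2p)\le C_r\,\eps^\kappa k.
\end{equation}

\emph{Step 3: the map.}
Let $\gamma$ be the standard Gaussian measure on $\R^d$, let $\nu=\E|g|^r$, and let $v'=\cos\alpha\,e_1+\sin\alpha\,y'$ be an independent copy of $v$. Define functions on $\R^d$ by
\[
h_v(a)=\sqrt{2\pi}\,e^{\langle a,v\rangle^2/2}\,\omega(\langle a,v\rangle/b),\qquad\bar h=\E h_{v'}.
\]
Both are bounded by $1/4$ in absolute value, so we may define $A:\R^d\to L_r(\gamma)$ by
\[
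(Ax)(a)=\nu^{-1/r}\big(1+h_v(a)-\bar h(a)\big)^{1/r}\langle a,x\rangle.
\]
Write $\angle(x,v)$ for the angle between $x$ and $v$. For unit $x$, rotation invariance of $\gamma$ gives
\begin{equation}\label{eq:norm}
\|Ax\|^r=1+\nu^{-1}\Big(\psi(\angle(x,v))-\E_{v'}\psi(\angle(x,v'))\Big).
\end{equation}

\emph{Step 4: the vector $v$ is distorted.}
We have $\psi(0)=a_0K_1\eps$, and $|\psi|\le CK_1\eps$ everywhere. Given $y$, Chebyshev's inequality shows that $\langle y,y'\rangle\le1/2$ with probability at least $1-4/(d-1)$. In that case $\sin\alpha\le\angle(v,v')\le2\alpha$, so \eqref{eq:Psi} and \eqref{eq:psi} give $|\psi(\angle(v,v'))|\le CK_1\eps/L$. Thus, for $L$ and $d$ large,
\[
|\E_{v'}\psi(\angle(v,v'))|\le CK_1\eps\Big(\frac1L+\frac1d\Big)\le\frac{a_0K_1\eps}2.
\]
For $K_1$ large, \eqref{eq:norm} now gives $\|Av\|^r\ge1+a_0K_1\eps/(2\nu)>(1+\eps)^r$. Since $v\in S=RS$, the distortion of $AR$ on $S$ always exceeds $\eps$.

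\emph{Step 5: $A$ is $k$-concentrated.}
Fix a unit vector $x=\cos\beta\,e_1+\sin\beta\,z$, where $z\perp e_1$ is a unit vector. Choose a unit vector $\tilde y$ orthogonal to $e_1$ and $z$ with $\|y-\tilde y\|_2\le2|\langle y,z\rangle|$. The angle $\theta_0$ between $x$ and $\cos\alpha\,e_1+\sin\alpha\,\tilde y$ is not random, and $|\angle(x,v)-\theta_0|\le\pi\alpha|\langle y,z\rangle|$. By Step 1,
\[
|\psi(\angle(x,v))-\psi(\theta_0)|\le Cb^r\alpha|\langle y,z\rangle|=CLK_1\eps|\langle y,z\rangle|.
\]
Centering changes a sub-Gaussian norm by at most a constant factor. So \eqref{eq:subg} and \eqref{eq:norm} give, for all $t>0$,
\[
\prob{\big|\|Ax\|^r-1\big|>t}\le2\exp\Big(-\frac{cpt^2}{L^2K_1^2\eps^2}\Big)\le2\exp\Big(-\frac{cK_2\,kt^2}{L^2K_1^2}\Big).
\]
Since $|\|Ax\|-1|\le|\|Ax\|^r-1|$, a large choice of $K_2$ gives \eqref{eq:conc}.
\end{proof}

We add two remarks on this construction.

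First, the lower bound holds for secant sets as well. Enumerate $S=\{x_1,\dots,x_J\}$, and let $T=\{0\}\cup\{\Lambda^jx_j:j\le J\}$. Then ${\rm unit}(T-T)$ contains $S$ and converges to $S$ in Hausdorff distance as $\Lambda\to\infty$. For large $\Lambda$ its width is at most $2w(S)$, and $AR$ is never an $\eps$-embedding of $T$.

Second, for $1\le r<2$ the target can be taken to be $\ell_r^{\lceil k\rceil}$. The measure $(1+h_v-\bar h)\gamma$ is a probability measure with density at most $3/2$ with respect to $\gamma$. Given $v$, draw $\lceil k\rceil$ independent rows from it and divide them by $(\nu\lceil k\rceil)^{1/r}$. The $r$th powers of their marginals are sub-exponential. By Bernstein's inequality and Steps 4 and 5, the resulting matrix is $ck$-concentrated, and it distorts $v$ by more than $\eps/2$ with probability at least $1-2e^{-ck\eps^2}$.

\section{Proof of Theorem~\ref{thm:poly}}\label{sec:poly}

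Fix $p\ge\ln(ed)$. Since Lemma~\ref{lem:core} holds for every seminorm, we can apply it to one argument of a multilinear map at a time. We first put it in moment form.

\begin{lemma}\label{lem:moment}
Let $n\le d$, let $N$ be a seminorm on $\R^n$, and let $\Sigma$ be a random signed permutation of $\R^n$. For all $q\ge p$ and $x\in\R^n$,
\[
\|N(\Sigma x)\|_{(q)}\le C\sqrt{q/p}\;\|x\|_2\,M,\qquad\text{where }M=\Big(\sum_{z\in\mathcal Z_n}\E N(\Sigma z)^p\Big)^{1/p}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:profiles}, $\E N(\Sigma z)^p\le2M^p$ for all $z\in B_2^n$. The choice $z=e_1$ gives $N(e_j)\le(2n)^{1/p}M\le2eM$ for each $j$. Markov's inequality gives $\prob{N(\Sigma z)>2e^7M}\le e^{-7p}$. If $M=0$ then $N=0$. Otherwise apply Lemma~\ref{lem:core} to $N/(2e^7M)$ with $7p$ in place of $p$, and integrate the tail.
\end{proof}

\begin{lemma}\label{lem:multi}
Let $s\ge1$ and $n_1,\dots,n_s\le d$. Let $B$ be a random $s$-linear map from $\R^{n_1}\times\dots\times\R^{n_s}$ into a normed space, such that $\E\|B(y_1,\dots,y_s)\|^p\le1$ for all fixed unit vectors $y_1,\dots,y_s$. Let $\Sigma_1,\dots,\Sigma_s$ be random signed permutations of these spaces, independent of each other and of $B$. If $S^a\subset B_2^{n_a}$ and $w(S^a)\le w$ for each $a$, then
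\[
\Big\|\sup_{x_1\in S^1,\dots,x_s\in S^s}\|B(\Sigma_1x_1,\dots,\Sigma_sx_s)\|\Big\|_{(p)}\le C_s(1+w/\sqrt p)^s.
\]
\end{lemma}

\begin{proof}
Let $l_*$ be the least integer with $2^{l_*}\ge p$, and take sets $S^a_l$ from Proposition~\ref{prop:mm}. Put $U^a_{l_*}=S^a_{l_*}$, and for $l>l_*$ put
\[
U^a_l=\Big\{\sqrt{p/2^l}\,\frac{x-y}{\|x-y\|_2}:\ x\in S^a_l,\ y\in S^a_{l-1},\ x\ne y\Big\}.
\]
For every $l\ge l_*$, the set $U_l^a$ has at most $4^{2^l}$ elements, each of length at most $\sqrt{2p/2^l}$. By telescoping, every point of $S^a$ is the sum of a series in these vectors whose coefficients have total absolute value at most $1+Cw/\sqrt p$.

By multilinearity it therefore suffices to bound by $C_s$ the $p$th moment norm of the supremum of $\|B(\Sigma_1u_1,\dots,\Sigma_su_s)\|$ over all levels $l_a\ge l_*$ and all $u_a\in U^a_{l_a}$. At the cost of a factor $s!$ we may treat each ordering of the levels separately. After relabeling, assume $l_1\le\dots\le l_s$.

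For $0\le a\le s$ define
\[
N_a(y_1,\dots,y_a)=\Big(\sum_{z_{a+1},\dots,z_s}\E_{\Sigma_{a+1},\dots,\Sigma_s}\|B(y_1,\dots,y_a,\Sigma_{a+1}z_{a+1},\dots,\Sigma_sz_s)\|^p\Big)^{1/p},
\]
where $z_j$ ranges over $\mathcal Z_{n_j}$. Let $W_a$ be the supremum of $N_a(\Sigma_1u_1,\dots,\Sigma_au_a)$ over $l_1\le\dots\le l_a$ and $u_j\in U^j_{l_j}$. We have to bound $\|W_s\|_{(p)}$.

Let $a\ge1$, and condition on $B,\Sigma_1,\dots,\Sigma_{a-1}$. The function $N_a$ is a seminorm in its last argument, and the corresponding quantity $M$ in Lemma~\ref{lem:moment} is $N_{a-1}$. So, for every tuple with $l_a=l$,
\[
\|N_a(\Sigma_1u_1,\dots,\Sigma_au_a)\|_{(2^l)}\le C\sqrt{2^l/p}\,\|u_a\|_2\,W_{a-1}\le CW_{a-1}.
\]
Because the levels are ordered, there are at most $(8^{2^l})^s$ such tuples. Lemma~\ref{lem:max} with $\lambda=2\cdot8^s$ bounds the conditional $p$th moment of $W_a$ by $(C_sW_{a-1})^p$. Hence $\|W_s\|_{(p)}\le C_s\|W_0\|_{(p)}$. Finally, the hypothesis on $B$ gives
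\[
\|W_0\|_{(p)}\le(16d^4)^{s/p}\,2^s\le C_s.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Write $f(y)=\sum_{h=0}^mB_h(y,\dots,y)$ with $B_h$ symmetric and $h$-linear. For $y_1,\dots,y_h\in B_2^d$, interpolation along rays and polarization express $B_h(y_1,\dots,y_h)$ as a linear combination of values of $f$ at deterministic points of $B_2^d$, with coefficients depending only on $m$ and $h$. Therefore
\begin{equation}\label{eq:polar}
\big(\E\|B_h(y_1,\dots,y_h)\|^p\big)^{1/p}\le C_m\eps\prod_{a\le h}\|y_a\|_2.
\end{equation}

We separate the repeated indices in $B_h$ and decouple the others by a random coloring (see \cite{PG} for this technique). Let $\mathcal I_j$ be the set of tuples $\mathbf i\in[d]^j$ in which every entry occurs at least twice; $\mathcal I_0$ consists of the empty tuple. Write $e_{\mathbf i}=(e_{i_1},\dots,e_{i_j})$ and $y^{\mathbf i}=y_{i_1}\cdots y_{i_j}$, and let $P_{\mathbf i}$ set the coordinates occurring in $\mathbf i$ to zero. Grouping the tuples according to which entries coincide, we see that
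\begin{equation}\label{eq:repeated}
\sum_{\mathbf i\in\mathcal I_j}|y^{\mathbf i}|\le C_m\qquad(y\in B_2^d,\ j\le m).
\end{equation}

For $s\ge1$, give each element of $[d]$ an independent uniform color in $[s]$, and let $I_1,\dots,I_s$ be the color classes. The event $\{j_1\in I_1,\dots,j_s\in I_s\}$ has probability $s^{-s}$ if $j_1,\dots,j_s$ are distinct, and probability zero otherwise. Expand $B_h(y,\dots,y)$ in the standard basis and sort the terms by the number $s$ of indices that occur exactly once. With the convention $0^0=1$, this gives
\begin{equation}\label{eq:expand}
B_h(y,\dots,y)=\sum_{s=0}^h\binom hs s^s\sum_{\mathbf i\in\mathcal I_{h-s}}y^{\mathbf i}\;\E_I\,B_h(e_{\mathbf i},P_{\mathbf i}y_{I_1},\dots,P_{\mathbf i}y_{I_s}).
\end{equation}

Define an $s$-linear map into $X^{\mathcal I_{h-s}}$, equipped with the maximum norm, by
\[
B_{h,s}(y_1,\dots,y_s)=\big(B_h(e_{\mathbf i},P_{\mathbf i}y_1,\dots,P_{\mathbf i}y_s)\big)_{\mathbf i\in\mathcal I_{h-s}}.
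\]
Since $|\mathcal I_{h-s}|^{1/p}\le d^{m/p}\le e^m$, this map also satisfies a bound of the form \eqref{eq:polar}. Now use \eqref{eq:repeated} and \eqref{eq:expand} with $y=\Sigma x$. The law of the coloring is invariant under permutations, so
\[
\sup_{x\in S}\|f(\Sigma x)\|\le C_m\sum_{0\le s\le h\le m}\E_I\sup_{x\in S}\|B_{h,s}(\Sigma x_{I_1},\dots,\Sigma x_{I_s})\|.
\]

The terms with $s=0$ do not depend on $x$, and their $p$th moment norms are at most $C_m\eps$. For $s\ge1$, Minkowski's inequality allows us to fix the coloring. We may assume that all classes are nonempty, since otherwise the term vanishes. Condition on the sets $\pi(I_1),\dots,\pi(I_s)$. The restrictions of $\Sigma$ to the spaces $\R^{I_a}$ are then independent uniform signed bijections onto the spaces $\R^{\pi(I_a)}$, and they are independent of $f$. Each set $\{x_{I_a}:x\in S\}$ lies in the unit ball and, by Jensen's inequality, has width at most $w(S)$. Lemma~\ref{lem:multi} bounds the $p$th moment norm of the term by $C_m\eps(1+w(S)/\sqrt p)^s$. Summing over $h$ and $s$ completes the proof.
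\end{proof}

\end{document}
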